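# Polynomial-time estimation of arbitrarily small mutual exclusivity *P*-values under fixed alteration counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The mutual exclusivity of a gene set is commonly assessed by comparing its sample coverage with that in random datasets having the same number of alterations per gene and per sample. Much effort has gone into generating each dataset quickly. However, about $1/p$ datasets are needed to resolve a *P*-value $p$, and $p$ can be exponentially small. We ask whether this cost is inherent.

**Results:** We give a randomized algorithm that estimates this *P*-value within a factor $1\pm\varepsilon$, in time polynomial in the size of the dataset and in $1/\varepsilon$. It applies to all alteration counts, to gene sets of any size and to joint tests of any number of disjoint sets. The main new ingredient is that a symmetric Lorentzian polynomial stays Lorentzian when monomials involving too few variables are geometrically penalized. We also show that reweighting the switching-algorithm by coverage can meet an exponential bottleneck, and that joint tests of overlapping sets admit no such estimator unless NP = RP. For a single gene pair, a recent algorithm for counting perfect matchings gives the same guarantee for co-occurrence.

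**Availability and implementation:** The results are theoretical. The polynomial has high degree, and no software is provided.

**Supplementary information:** Complete proofs follow the references.

## 1 INTRODUCTION

Genes of one cancer pathway tend to be altered in different patients. MEMo (Ciriello *et al.*, 2012) measures this mutual exclusivity (ME) by the sample coverage (SC) of a gene set, which is the number of samples carrying an alteration in the set. The data form a binary event matrix (BEM), and the null model is uniform on the BEMs with the observed row and column sums. These are usually generated by the switching-algorithm (Milo *et al.*, 2003), each step of which exchanges the samples of two alterations. Gobbi *et al.* (2014) proposed a much smaller number of switching-steps per matrix. They also noted that correcting for multiple tests can require hundreds of thousands of matrices.

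The cost of the test is thus the cost of one matrix times the number of matrices. The first factor is polynomial for all margins, both for annealing algorithms (Bezáková *et al.*, 2007; Jerrum *et al.*, 2004) and for switching (Fu *et al.*, 2026). The second is of order $1/p$, however good the sampler is. Existing methods avoid it by changing the null model in one of two ways:

(i) They condition on the gene counts only (Leiserson *et al.*, 2015).

(ii) They replace the sample counts by weights or probabilities (Canisius *et al.*, 2016; Kim *et al.*, 2017; Leiserson *et al.*, 2016).

To our knowledge, no polynomial-time method has a relative error guarantee for the *P*-value defined by both sets of counts. A guarantee of this kind is known for the permutational log-rank test (Vandin *et al.*, 2015).

The closest mathematical results are the recent algorithms for counting common bases of two matroids (Chen and Liu, 2026; OpenAI, 2026a). Chen and Liu also approximate coefficients of a product of two multi-affine log-concave polynomials. These results handle two families of constraints, whereas an ME *P*-value involves three: gene counts, sample counts and a threshold on coverage.

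Here we show that the first and third can be merged into one Lorentzian polynomial (Brändén and Huh, 2020), because both treat the samples symmetrically. Symmetric Lorentzian polynomials were studied by Chin and Qin (2025), and truncation by the degree in one variable by Ross *et al.* (2023). The operation we need depends instead on how many variables a monomial contains.

The rest of our algorithm builds on existing ideas. Annealing with learned weights for near-feasible states is due to Jerrum *et al.* (2004). Our Lemma 2 adapts the transport method used for common bases (OpenAI, 2026a). We prove what we need directly, since our polynomials are not multi-affine and their coefficients are #P-hard to evaluate for large gene sets (Liu and Meng, 2026).

## 2 METHODS

Let $G$ be a BEM with $m$ genes (rows), $n$ samples (columns), row sums $r_i$, column sums $c_j$ and $L$ alterations. We delete empty rows and columns, so $m,n\le L$. Let $\Omega$ be the set of BEMs with these sums. For gene sets $S_1,\dots,S_t$ and integer thresholds $s_1,\dots,s_t\ge0$, put

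$$p=\frac{|\{X\in\Omega:\ \mathrm{SC}_{S_a}(X)\ge s_a\text{ for all }a\}|}{|\Omega|}.\tag{1}$$

The usual ME *P*-value is the case $t=1$, with $s_1$ the observed coverage.

A *fully polynomial randomized approximation scheme* (FPRAS) returns a value within a factor $1\pm\varepsilon$ of its target with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Taking the median of repeated runs makes the failure probability exponentially small.

**Theorem 1.** *There is an FPRAS for (1) that applies to every BEM, every family of pairwise disjoint gene sets and all thresholds.*

To describe it, add each untested gene as a singleton set with threshold 0, so that the sets partition the genes. We may assume $s_a\le\sum_{i\in S_a}r_i$, since otherwise $p=0$.

The *profile* of a binary matrix $X$ with row sums $r_i$ is the $t\times n$ array $y_{aj}=\sum_{i\in S_a}X_{ij}$. The number of matrices with profile $y$ is $A(y)=\prod_aA_a(y_a)$, where $A_a(y_a)$ counts the binary matrices with row sums $(r_i)_{i\in S_a}$ and column sums $y_a$. The coverage of $S_a$ is the number $|\operatorname{supp}y_a|$ of non-zero entries of $y_a$. Let $c(y)$ be the vector of column sums of $y$. For $0<\theta\le1$, define the shortfall and the weight of $y$ by

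$$\operatorname{sh}(y)=\sum_a\max\{0,\,s_a-|\operatorname{supp}y_a|\}\le L,\qquad w(y)=c(y)!\,A(y)\,\theta^{\operatorname{sh}(y)}.\tag{2}$$

The factorial of an array is the product of the factorials of its entries.

We let one sample lend an alteration to another. Let $\mathcal Y_{jk}$ be the class of profiles with $A(y)>0$ and $c(y)=c-\delta_j+\delta_k$, where $\delta_j$ is a unit vector. All the classes $\mathcal Y_{jj}$ are the same set, written $\mathcal Y_0$. Put

$$Z=w(\mathcal Y_0),\qquad R_{jk}=w(\mathcal Y_{jk})/Z,\qquad \mu=w/Z\ \text{ on }\mathcal Y_0 .$$

Positive multipliers $\lambda_{jk}$, with $\lambda_{jj}=1$, are *$K$-balanced* if $1/K\le\lambda_{jk}R_{jk}\le K$ for every non-empty class. They define a distribution $\pi$ on the union $\mathcal Y$ of the classes, proportional to $\lambda_{jk}w$ on $\mathcal Y_{jk}$.

A *sliding-step* from $y$ does nothing with probability $1/2$. Otherwise it picks $(a,j,k)$ uniformly and proposes the array $y'$ obtained by moving one unit from $y_{aj}$ to $y_{ak}$. The proposal is accepted with probability $\min\{1,\pi(y')/\pi(y)\}$, where $\pi=0$ outside $\mathcal Y$. The algorithm lowers $\theta$ gradually from 1. It uses sliding-steps both to keep the multipliers balanced and to measure the decrease of $Z$.

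We use the following results.

**(A)** Binary matrices with given row and column sums can be counted by an FPRAS, and sampled within total variation distance $\eta$ of uniform in time polynomial in their size and $1/\eta$ (Bezáková *et al.*, 2007; Jerrum *et al.*, 2004). Their existence is decidable in polynomial time (Ryser, 1957).

**(B)** A homogeneous polynomial of degree $d\ge2$ with non-negative coefficients is *Lorentzian* exactly when its support is M-convex and the Hessian of every partial derivative of order $d-2$ has at most one positive eigenvalue. In lower degree, non-negativity suffices. The class contains the elementary symmetric polynomials and is closed under products and under derivatives in non-negative directions. Each member is a limit of members with all coefficients positive (Brändén and Huh, 2020). M-convexity depends only on the support, which we never change.

**(C)** Perfect matchings of arbitrary simple graphs can be counted by an FPRAS (OpenAI, 2026b). This preprint is used only for Theorem 2.

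## 3 RESULTS

### 3.1 Reweighted switching-steps can miss the tail

A natural approach to small *P*-values is to bias the switching-algorithm towards high coverage. On some datasets no such bias works.

**Proposition 1.** *For each $n\ge2$ there is a BEM with $n$ samples and $L=n(n+1)/2$, and a gene pair whose coverage takes two values on $\Omega$, with ME P-value at most $n2^{2-n}$. Consider any Markov chain on $\Omega$ that moves by single switching-steps and has a stationary distribution depending only on this coverage. In stationarity, a step changes the coverage with probability at most $nL^22^{2-n}$.*

A stationary run of polynomial length is therefore exponentially unlikely to see both values. This is why our algorithm temporarily violates the sample counts.

### 3.2 A polynomial-time estimator for mutual exclusivity *P*-values

If the null distribution of coverage were log-concave, its tails could be reached by exponential tilting. It need not be. Suppose that 63 genes are each altered once, one sample has three alterations and 60 samples have one. Three genes then have coverage 1, 2 and 3 with probabilities in the ratio $1:180:39530$, and $180^2<39530$.

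We use a multivariate form of log-concavity instead.

**Lemma 1.** *Let $\sum_yf_yx^y$ be a symmetric Lorentzian polynomial. Let $\omega(0),\omega(1),\dots$ be positive, non-decreasing and log-concave. Then $\sum_y\omega(|\operatorname{supp}y|)f_yx^y$ is Lorentzian.*

The polynomial $\sum A_a(y_a)x^{y_a}$ is the product of the elementary symmetric polynomials of degrees $r_i$, $i\in S_a$. Apply Lemma 1 with $\omega(k)=\theta^{\max\{0,s_a-k\}}$ and multiply over $a$, using separate variables for each set. This shows that

$$F(x)=\sum_yA(y)\,\theta^{\operatorname{sh}(y)}x^y\quad\text{is Lorentzian.}\tag{3}$$

From (3), we control differences between averages by differences across sliding-steps (**Lemmas 2** and **3**). It follows that polynomially many steps from a suitable start give nearly correct class probabilities and nearly the correct distribution on $\mathcal Y_0$ (**Lemma 4**). These are the two things that annealing requires.

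### 3.3 Co-occurrence of a gene pair

Co-occurrence corresponds to the lower tail of coverage, which Lemma 1 cannot reach. Indeed, reweighting $(x_1+x_2)^2$ gives a Lorentzian polynomial only if $\omega(1)\le\omega(2)$. For pairs, the case tested by Gobbi *et al.* (2014), a different construction gives the whole null distribution.

**Theorem 2.** *Given (C), there is an FPRAS for $\Pr(\mathrm{SC}_S=s)$ under the uniform distribution on $\Omega$, for every BEM, every gene pair $S$ and every $s$. Hence there is one for the co-occurrence P-value $\Pr(\mathrm{SC}_S\le s)$.*

### 3.4 Overlapping gene sets

Separate tests of overlapping sets are covered by Theorem 1, one at a time. For a joint test, disjointness cannot be dropped.

**Proposition 2.** *Unless NP = RP, there is no FPRAS for (1) when the sets may overlap. This holds even if every set is a pair and every threshold is the observed coverage.*

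## 4 CONCLUSIONS

The factor $1/p$ in the cost of the coverage test can be removed without changing the null model, whatever the alteration counts and the size of the gene set. Our bounds are far too large to show that the method is practical, and we have not tested it on data. For three or more genes, we leave open both co-occurrence and the ME statistic that counts samples with exactly one alteration in the set.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Lemma 1

We may assume that the degree $d$ is at least 2. The support is unchanged, so only the Hessians need checking. Fix $\alpha$ with $|\alpha|=d-2$, and let $H$ and $H'$ be the Hessians of the $\alpha$-th derivative before and after reweighting. Then

$$H'_{jk}=\omega\big(|\operatorname{supp}(\alpha+\delta_j+\delta_k)|\big)H_{jk}.$$

Let $U=\{j:\alpha_j=0\}$ and $\omega_i=\omega(|\operatorname{supp}\alpha|+i)$. By symmetry, both matrices are invariant under permutations of $U$.

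Divide $H'$ by $\omega_0$, then multiply its rows and columns indexed by $U$ by $\omega_0/\omega_1$. The result $H''$ has the same signature as $H'$ and agrees with $H$ outside $U\times U$. Inside $U\times U$, the diagonal entries of $H$ are multiplied by $\kappa=\omega_0/\omega_1$ and the others by $\tau=\omega_0\omega_2/\omega_1^2$. The hypotheses on $\omega$ give $\kappa\le\tau\le1$.

Let $V_1$ consist of the vectors constant on $U$, and $V_2$ of the vectors supported on $U$ with sum zero. These spaces are complementary, and invariance makes them orthogonal for $H''$.

On $V_1$ we have $x^\top H''x\le x^\top Hx$, because entries were lowered only where $x_jx_k\ge0$. So $H''$ has at most one positive direction on $V_1$.

If $V_2\ne0$, let $\gamma$ and $\beta$ be the diagonal and off-diagonal entries of $H$ on $U\times U$. A $2\times2$ principal submatrix has eigenvalues $\gamma\pm\beta$. They cannot both be positive, so $\gamma\le\beta$. Hence $x^\top H''x=(\kappa\gamma-\tau\beta)\|x\|^2\le0$ on $V_2$. Thus $H''$ has at most one positive eigenvalue. ∎

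### S2 A transport inequality

For a homogeneous polynomial $F$ of degree $d$, write $F(u_1,\dots,u_d)=\partial_{u_1}\cdots\partial_{u_d}F$. This is a symmetric multilinear form. We identify each variable index $e$ with its unit vector, and write $\bar b$ for the sum of a tuple $b$ of indices.

Suppose that $F$ is Lorentzian. Fixing all but two arguments at non-negative vectors gives a bilinear form $q$ with non-negative entries and at most one positive eigenvalue. If $q(v,v)>0$, then $-q$ is positive semidefinite on $\{u:q(u,v)=0\}$. Equivalently,

$$q(v,v)\,q(u,u)\le q(u,v)^2\quad\text{for all }u.\tag{4}$$

**Lemma 2.** *Let $F$ be Lorentzian of degree $d+1$. Let $B_1,\dots,B_d$ be non-empty sets of indices with indicator vectors $u_1,\dots,u_d$, and let $\xi$ be a real vector with $F(\xi,u_1,\dots,u_d)=0$. For real functions $h,g$ on multi-indices, put*

$$\Phi_\ell=\max\{0,-F(\xi,\xi,u_1,\dots,\widehat{u_\ell},\dots,u_d)\},\qquad D_\ell=\sum_b\sum_{e\in B_\ell}F(e,b)\big(h(e+\bar b)-g(\bar b)\big)^2,$$

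*where the hat marks an omitted argument and $b$ ranges over $B_1\times\dots\times B_d$. Then*

$$\Big|\sum_{b,e}\xi_eF(e,b)h(e+\bar b)\Big|\le\sum_{b,e}|\xi_e|F(e,b)\,|h(e+\bar b)-g(\bar b)|+\sum_{\ell=1}^d\sqrt{2\Phi_\ell D_\ell}.\tag{5}$$

*Proof.* If $F(e,u_1,\dots,u_d)=0$ for all $e$, the left side vanishes. Otherwise fix $e_0$ for which this value is positive. Approximate $F$ by Lorentzian polynomials with positive coefficients, and correct $\xi$ by a vanishing multiple of $e_0$ to keep the hypothesis. By continuity, we may assume that all coefficients of $F$ are positive.

*Construction.* To each prefix $(b_1,\dots,b_{\ell-1})$ we attach a vector $\zeta$ such that

$$F(\zeta,b_1,\dots,b_{\ell-1},u_\ell,\dots,u_d)=0.\tag{6}$$

The empty prefix receives $\xi$. Given a prefix with $\ell\le d$, write $u=u_\ell$ and

$$q=F(\cdot,\cdot,b_1,\dots,b_{\ell-1},u_{\ell+1},\dots,u_d),$$

so that $q(\zeta,u)=0$. Choose $\varphi$ supported on $B_\ell$ with

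$$\sum_{e'\in B_\ell}q(e,e')(\varphi_e-\varphi_{e'})=-q(e,\zeta)\qquad(e\in B_\ell).$$

This Laplace equation is solvable because its conductances are positive and its right side sums to zero. Adding a multiple of $u$, we arrange that $q(\varphi,u)=0$. The extension by $b_\ell=e$ receives $\zeta+\psi^e$, where $\psi^e=\varphi_eu-\varphi$. The Laplace equation says exactly that (6) holds for each extension.

*Cost at one prefix.* Put $\Delta=\frac12\sum_{e,e'\in B_\ell}q(e,e')(\varphi_e-\varphi_{e'})^2$. The Laplace equation gives $\Delta=-q(\varphi,\zeta)$. Expanding the square gives

$$\Delta=\sum_e\varphi_e^2q(e,u)-q(\varphi,\varphi)\ge-q(\varphi,\varphi).$$

Both $\varphi$ and $\zeta$ are $q$-orthogonal to $u$. Cauchy–Schwarz for $-q$ therefore gives $\Delta^2\le\Delta\cdot(-q(\zeta,\zeta))$, so $\Delta\le-q(\zeta,\zeta)$.

*Total cost.* Fix $k\le d$. For a prefix of length $\ell-1\le k-1$, define

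$$\Psi=-F(\zeta,\zeta,b_1,\dots,b_{\ell-1},u_\ell,\dots,\widehat{u_k},\dots,u_d).$$

If $\ell<k$, write $\Psi=-Q(u,\zeta,\zeta)$, where $Q$ is the trilinear form obtained by fixing the other arguments. The extension by $e$ has value $-Q(e,\zeta+\psi^e,\zeta+\psi^e)$. Summing over $e\in B_\ell$,

$$\sum_eQ(e,\psi^e,\zeta)=Q(\varphi,u,\zeta)-Q(u,\varphi,\zeta)=0,$$

$$\sum_eQ(e,\psi^e,\psi^e)=\tfrac12\sum_{e,e'\in B_\ell}Q(e,e',u)(\varphi_e-\varphi_{e'})^2\ge0.$$

So the values of $\Psi$ at the extensions sum to at most its value at the prefix. At the empty prefix $\Psi\le\Phi_k$, and at length $k-1$ we have $\Psi=-q(\zeta,\zeta)\ge\Delta$. Hence the costs $\Delta$ of all prefixes of length $k-1$ sum to at most $\Phi_k$.

*Conclusion.* A full tuple $b$ carries a vector $\zeta_b=\xi+\sum_\ell\psi_\ell(b)$ with $F(\zeta_b,b)=0$. Here $\psi_\ell(b)$ is supported on $B_\ell$ and has coordinates $\varphi_{b_\ell}-\varphi_e$, where $\varphi$ depends only on $b_1,\dots,b_{\ell-1}$. Exchanging $e$ and $b_\ell$ reverses the sign of this coordinate and preserves $F(e,b)h(e+\bar b)$. Therefore

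$$\sum_{b,e}\xi_eF(e,b)h(e+\bar b)=\sum_{b,e}(\zeta_b)_eF(e,b)\big(h(e+\bar b)-g(\bar b)\big).$$

The cost bound gives $\sum_{b,e}\psi_\ell(b)_e^2F(e,b)\le2\Phi_\ell$. Expanding $\zeta_b$ and applying Cauchy–Schwarz to each $\psi_\ell$ proves (5). ∎

### S3 Convergence of sliding-steps

Now let $F$ be the polynomial (3). In this section, divide $F$ and $w$ by $Z$, so that $Z=1$. Let $C_j$ be the set of indices $(a,j)$ in column $j$, and $v_j$ its indicator vector. Write $v^{c'}$ for the list containing $c'_j$ copies of each $v_j$.

A tuple $b$ with sum $y$ has $F(b)=y!\,w(y)/c(y)!$. Once the column of each position is prescribed consistently with $c(y)$, there are $c(y)!/y!$ such tuples. Their total weight is thus $w(y)$, and so $F(v^{c-\delta_j+\delta_k})=R_{jk}$.

We first show that

$$R_{jl}R_{lk}\le2R_{jk}\qquad\text{for all }j,k,l.\tag{7}$$

This is clear if $l=j$ or $R_{jl}=0$. Otherwise take $q=F(\cdot,\cdot,v^{c-\delta_j-\delta_l})$, for which

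$$q(v_l,v_l)=R_{jl},\quad q(v_j,v_k)=R_{lk},\quad q(v_l,v_j)=1,\quad q(v_l,v_k)=R_{jk}.$$

For $z>0$, inequality (4) with $v=v_l$ and $u=zv_j+v_k$ gives $2zR_{jl}R_{lk}\le(z+R_{jk})^2$. Dividing by $2z$ and letting $z\downarrow R_{jk}$ proves (7).

The sliding chain is lazy and reversible for $\pi$. Its Dirichlet form is

$$\mathcal E(h)=\frac1{2tn^2}\sum_{\{y,y'\}}\min\{\pi(y),\pi(y')\}\,(h(y)-h(y'))^2,$$

summed over pairs of states one slide apart.

**Lemma 3.** *Suppose that the multipliers are $K$-balanced. For $h:\mathcal Y\to[0,1]$, put $\Gamma=2tn^4K^2\mathcal E(h)$. Let $h_{jk}$ be the $w$-weighted mean of $h$ on a non-empty class, and $h_0$ its mean on $\mathcal Y_0$. Then*

$$|h_{jk}-h_0|\le3L\sqrt\Gamma,\qquad\operatorname{Var}_\mu(h)\le2L^2\sqrt\Gamma.$$

*Proof.* Extend $h$ by zero. Let $\alpha$ be an array with column sums $c-\delta_j$. All states have the same row sums, so the states of the form $\alpha+e$ are pairwise one slide apart. Let $g(\alpha)$ be the value of $h$ at one of them with largest $\pi$, or 0 if there is none. Two distinct such states determine $\alpha$ as their entrywise minimum. Hence

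$$\sum_{\alpha,e}\pi(\alpha+e)\big(h(\alpha+e)-g(\alpha)\big)^2\le2tn^2\mathcal E(h).$$

Let $b$ range over a product containing $(c-\delta_j)_l$ copies of each $C_l$. For $e\in C_k$, the counting above gives

$$\sum_{b:\,\bar b=\alpha}F(e,b)=\frac{\alpha_e+1}{(c-\delta_j)_k+1}\,w(\alpha+e)\le w(\alpha+e).$$

The normalizing constant of $\pi$ is at most $n^2K$, so $w\le n^2K^2R_{jk}\pi$ on $\mathcal Y_{jk}$. It follows that, for all $j,k$,

$$D_{jk}:=\sum_b\sum_{e\in C_k}F(e,b)\big(h(e+\bar b)-g(\bar b)\big)^2\le R_{jk}\Gamma.\tag{8}$$

*Means.* For $k\ne j$, apply Lemma 2 to this product with $\xi=v_k/R_{jk}-v_j$. The left side of (5) is $|h_{jk}-h_0|$. By Cauchy–Schwarz and (8), the first term on the right is at most $2\sqrt\Gamma$.

For a position $\ell$ with $B_\ell=C_l$, we have $D_\ell=D_{jl}$. Keeping only the cross term in $\Phi_\ell$ gives $\Phi_\ell\le2R_{lk}/R_{jk}$. By (7) and (8), each of the $L-1$ remaining terms is at most $\sqrt{8\Gamma}$. This proves the first bound.

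*Variance.* Draw $(b_1,\dots,b_L)$ with probability $F(b)$ from a product containing $c_l$ copies of each $C_l$. Then $\bar b$ has law $\mu$. With $M_i=\mathbb E[h(\bar b)\mid b_1,\dots,b_i]$,

$$\operatorname{Var}_\mu(h)=\sum_{i=1}^L\mathbb E(M_i-M_{i-1})^2.$$

Fix a position $i$, in column $j$, and a prefix $\beta=(b_1,\dots,b_{i-1})$ of positive probability. Put $\xi_e=M_i(\beta,e)-M_{i-1}(\beta)$ for each possible next index $e\in C_j$, and $\xi_e=0$ otherwise. Apply Lemma 2 to $\partial_{b_1}\cdots\partial_{b_{i-1}}F$, the positions after $i$, and the functions $h(\bar\beta+\cdot)$ and $g(\bar\beta+\cdot)$. Its hypothesis is the martingale identity.

Now sum (5) over $\beta$. The left sides sum to $\mathbb E(M_i-M_{i-1})^2$. Since $|\xi|\le v_j$ coordinatewise, the first terms on the right sum to at most $\sqrt{D_{jj}}\le\sqrt\Gamma$.

For a later position in column $l$, the same coordinatewise bound shows that the values $\Phi_\ell$ sum to at most $F(v^{c+\delta_j-\delta_l})=R_{lj}$. The values $D_\ell$ sum to at most $D_{jl}$. By Cauchy–Schwarz, (7) and (8), this position contributes at most $\sqrt{2R_{lj}R_{jl}\Gamma}\le2\sqrt\Gamma$. Thus $\mathbb E(M_i-M_{i-1})^2\le2L\sqrt\Gamma$, and summing over $i$ finishes the proof. ∎

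**Lemma 4.** *Suppose that the multipliers are $K$-balanced and that the initial law $\nu$ is supported on $\mathcal Y_0$, with $\nu\le2\mu$. Let $0<\eta\le1$. After $T\ge tn^4K^2(16n^2KL/\eta)^4$ sliding-steps, the law $\nu_T$ satisfies*

$$\sum_{y\in\mathcal Y_0}|\nu_T(y)-\pi(y)|+\sum_{j\ne k}|\nu_T(\mathcal Y_{jk})-\pi(\mathcal Y_{jk})|\le\eta.$$

*Proof.* Put $W=2n^2K$, so that $\nu\le W\pi$. Let $P$ be the transition matrix. By reversibility, $h=\nu_T/(W\pi)$ equals $P^T(\nu/(W\pi))$, and so takes values in $[0,1]$.

The eigenvalues of $P$ lie in $[0,1]$, where $(1-x)x^{2T}\le1/(2T)$. Hence $\mathcal E(h)\le1/(2T)$ and $\Gamma\le(\eta/(8WL))^4$.

The $\pi$-mean of $h$ is $1/W$, and it is a weighted average of the class means. By Lemma 3, every class mean is therefore within $6L\sqrt\Gamma$ of $1/W$. The sum in the statement is at most

$$W\Big(6L\sqrt\Gamma+\sqrt{\operatorname{Var}_\mu(h)}\Big)\le8WL\,\Gamma^{1/4}\le\eta.\qquad∎$$

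### S4 Proof of Theorem 1

Let $0<\varepsilon<1$ and $\theta_i=(1-\frac1{2L})^i$. Let $J$ be the first index with $\theta_J\le\varepsilon2^{-mn}/8$, so that $J=O(L(mn+\log(1/\varepsilon)))$. A subscript $i$ denotes a quantity at $\theta_i$, with the original normalization (2). Then

$$p\le Z_J/Z_0\le p+\theta_J,\qquad\text{and either }p=0\text{ or }p\ge2^{-mn}.\tag{9}$$

Since $\operatorname{sh}\le L$, we have $w_i/2\le w_{i+1}\le w_i$. Thus $\mu_i\le2\mu_{i+1}$, and each $R_{jk}$ changes by a factor of at most 2 per stage. Which classes are empty does not depend on $\theta$. At stage 0, each $R_{jk}$ is a known multiple of a ratio of two counts of binary matrices. So (A) identifies the empty classes and supplies 4-balanced multipliers.

Suppose that 4-balanced multipliers are known for stages $0,\dots,i$. Assume for now that sliding-steps can be executed exactly. Every run below uses fresh randomness.

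*Sampling from $\mu_i$.* By (A), draw a profile within total variation distance $\eta$ of $\mu_0$. For each stage $u=1,\dots,i$ in turn, multiply its multipliers with $j\ne k$ by $\eta/(4n^2)$. They become $(16n^2/\eta)$-balanced, and $\pi(\mathcal Y_0)\ge1-\eta$. Run the chain from the current profile for the time in Lemma 4. Replace an outcome outside $\mathcal Y_0$ by the profile of $G$.

An input with law exactly $\mu_{u-1}$ would give an output within $2\eta$ of $\mu_u$. Errors add over the stages, so the final law is within $(2i+1)\eta$ of $\mu_i$. We can therefore sample from $\mu_i$ to any inverse-polynomial accuracy in polynomial time.

*Updating the multipliers.* From such a sample, run the chain with the unscaled multipliers of stage $i$ and record the final class. Every non-empty class has stationary probability at least $1/(16n^2)$. By Lemma 4 and Hoeffding's inequality, polynomially many runs estimate all these probabilities within a factor $\sqrt2$. This gives each

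$$R_{jk}=\frac{\pi(\mathcal Y_{jk})}{\lambda_{jk}\,\pi(\mathcal Y_0)}$$

within a factor 2. The reciprocals of the estimates are 4-balanced at stage $i+1$. If a non-empty class is never observed, the algorithm stops and is counted as failing.

*Estimating $p$.* The ratio $Z_{i+1}/Z_i$ is the $\mu_i$-mean of $(1-\frac1{2L})^{\operatorname{sh}(y)}$, which lies in $[1/2,1]$. Polynomially many samples estimate it with relative error $\varepsilon/(8J)$. The product of the estimates is then within a factor $1\pm\varepsilon/4$ of $Z_J/Z_0$. Return 0 if the product is below $2^{-mn-1}$, and the product otherwise. By (9), the output is within a factor $1\pm\varepsilon$ of $p$. Polynomial sample sizes make the probability that any estimate fails at most $1/8$.

*Executing a step.* A slide changes one factor $A_a(y_a)$, which counts binary matrices with given margins. By (A), we can decide exactly whether the proposal is a state. We can also simulate the step within total variation distance $\eta'$, in time polynomial in the input size, $1/\varepsilon$ and $1/\eta'$. If the algorithm makes at most $M$ steps, take $\eta'=1/(8M)$. The simulated and exact executions can then be coupled to agree with probability at least $7/8$. All numbers involved have polynomial bit length, and the total failure probability is at most $1/4$. ∎

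### S5 Proof of Theorem 2

Let the pair have counts $r_1,r_2$, and call the other genes the background. Coverage $s$ means that $k=r_1+r_2-s$ samples carry both genes and $r_0=s-k$ carry exactly one. We may assume $0\le k\le\min(r_1,r_2)$, since otherwise the probability is zero.

The number of BEMs with coverage $s$ is $\binom{r_0}{r_1-k}M$. Here $M$ counts the choices of a vector $y\in\{0,1,2\}^n$ with exactly $r_0$ ones, together with a background matrix having the prescribed row sums and column sums $c-y$. The number of twos need not be imposed, because the totals force $\sum_jy_j=r_1+r_2$.

We modify the construction of Tutte (1954). Replace the pair by an auxiliary gene 0 of count $r_0$, and build a weighted graph as follows. Unspecified weights are 1.

(i) Each gene $i$ has $r_i$ vertices, and each sample $j$ has vertices $z_{j1},\dots,z_{jc_j}$.

(ii) Each cell $(i,j)$ has two adjacent vertices $p_{ij},q_{ij}$, and $p_{ij}$ is joined to all vertices of gene $i$.

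(iii) For background genes $i$, the vertex $q_{ij}$ is joined to all vertices of sample $j$.

(iv) The vertex $q_{0j}$ is joined to $z_{j1}$ with weight $c_j$.

(v) If $c_j\ge2$, then $z_{j1}$ is joined to $z_{j2}$ with weight $c_j(c_j-1)$.

In a perfect matching, call a cell occupied if its edge $p_{ij}q_{ij}$ is unused. Gene $i$ has exactly $r_i$ occupied cells. Put $y_j=1$ if edge (iv) is used, $y_j=2$ if edge (v) is used, and $y_j=0$ otherwise. These two edges share a vertex, so the cases are exclusive. Sample $j$ then has $c_j-y_j$ occupied background cells.

Conversely, fix an object counted by $M$. Gene $i$ can be matched in $r_i!$ ways. Sample $j$ contributes $c_j!$, $c_j(c_j-1)!$ or $c_j(c_j-1)(c_j-2)!$, and all three equal $c_j!$. The total weight of perfect matchings is therefore $M\prod_ir_i!\prod_jc_j!$, where $i$ ranges over gene 0 and the background.

Replacing each edge of weight $\ell>1$ by $\ell$ internally disjoint paths of length three gives a simple graph of polynomial size with that many perfect matchings. Estimate their number by (C), and $|\Omega|$ by (A). For a tail probability, sum at most $n+1$ such estimates, each with failure probability at most $1/(4n+4)$. ∎

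### S6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the known sensitivity of half-graphs to a change of margins (Erdős *et al.*, 2019). For $i=1,\dots,n-1$, let background gene $i$ be altered in the samples $j>i$. Let the first tested gene be altered in sample 1 only, and the second in all other samples. Then $c_j=j$, and the coverage on $\Omega$ is $n$ or $n-1$.

At coverage $n$, the background has column sums $0,1,\dots,n-1$. These force its rows one after another. So exactly $n$ matrices have coverage $n$, one for each position of the first tested gene.

Now place the first tested gene in sample $n$, keeping the second in samples $2,\dots,n$. Choose any sequence $1=j_0<j_1<\dots<j_q=n$. For each $u<q$, move the alteration of background gene $j_u$ from sample $j_{u+1}$ to sample $j_u$. This restores all column sums and gives $2^{n-2}$ distinct matrices of coverage $n-1$. Hence $p\le n2^{2-n}$.

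If the stationary distribution depends only on coverage, each matrix of coverage $n-1$ has probability at most $2^{2-n}$. At most $n\binom L2$ of them are one switching-step from coverage $n$. So coverage increases with stationary probability at most $n\binom L22^{2-n}$. By stationarity, it decreases with the same probability. ∎

*Proof of Proposition 2.* Let $H$ be a graph and $k\ge1$. Form $H'$ by adding $k$ mutually non-adjacent vertices, each joined to every vertex of $H$. The genes are the $m$ vertices of $H'$, each altered once. Sample 1 carries the $k$ new genes, and every other gene has a sample of its own. The tested pairs are the edges of $H'$, and each has observed coverage 2.

Under the null model, the genes in sample 1 form a uniform $k$-subset. All tested pairs have coverage 2 exactly when this subset is independent in $H'$. Therefore

$$p\binom mk=1+\#\{\text{independent }k\text{-sets of }H\}.$$

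An estimate with $\varepsilon=1/4$ decides whether $H$ has an independent $k$-set. An FPRAS would thus put NP inside BPP, which implies NP = RP. ∎
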